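\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\lw}{\mathrm{LW}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\credit}{\mathrm{cr}}
\newcommand{\level}{\textsc{Level}\xspace}

\title{Auto-bidding in Markets of Approximately Low Rank:\\ Randomization Beats VCG for Any Number of Bidders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study single-slot auctions, run separately for each query, with value-maximizing auto-bidders under return-on-spend constraints. Mehta showed that randomization beats VCG's price of anarchy (PoA) of 2 for two bidders, and that the advantage vanishes as bidders are added. We ask what structure a market must have for the advantage to vanish.

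We give one truthful, anonymous, prior-free auction with the following guarantee. If the matrix of values is entrywise within a factor $\kappa$ of a matrix of rank $d$, then the PoA is at most $2-1/(\max\{d,3\}+4\ln\kappa+5)$, for any number of bidders and queries. The auction knows neither $d$ nor $\kappa$. By contrast, VCG has PoA 2 at rank two, and at least $2-2/(\kappa+1)$ within a factor $\kappa$ of rank one. The guarantee comes from a structure theorem: an equilibrium of our auction can be close to a factor 2 from optimal only if it contains an approximate version of the pattern behind Mehta's impossibility result. We also show that every anonymous truthful auction has arbitrarily accurate approximate equilibria with welfare ratio approaching $2-1/d$ or worse at rank $d$, and at least $2-11/\ln\kappa$ within a large factor $\kappa$ of rank one. In this sense the best possible improvement over 2 is $\Theta(1/(d+\log\kappa))$ for $d\ge2$.
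\end{abstract}

\section{Introduction}

An auto-bidder buys as much value as it can while keeping its total spend below its total target-weighted value. Since the constraint is on totals, a bidder that wins some queries cheaply can overpay for others. Under VCG this can cost half of the optimal welfare, and no more~\cite{ABM19}. Mehta~\cite{Meh22} found a randomized truthful auction with PoA about $1.896$ for two bidders. He also proved that no anonymous truthful auction keeps the PoA bounded away from 2 as the number of bidders grows. This suggests that randomization helps only in small markets.

However, the instance behind the impossibility result has much more than many bidders. Each of $k$ bidders has a query that nobody else values, and they all spend the proceeds on common queries, where their bids are nearly tied. The value matrix has rank $2k$. Models of large markets often assume the opposite: a value is an inner product of a short feature vector of the advertiser with one of the query~\cite{BKK23}, or the value matrix is well approximated by one of low rank~\cite{KPSS22}. So we ask: \emph{Is the pattern in Mehta's instance the only obstruction? In particular, does randomization keep its advantage with arbitrarily many bidders when the values are roughly of low rank?}

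\subsection{Results}

We answer both questions positively with one truthful auction, \level, which has no parameters and sees only the bids on the current query. Throughout, there is one slot per query, and each bidder has one return-on-spend constraint, no budget, and a uniform bid multiplier.

Say that a bidder has a \emph{niche of margin $m$} if on some query its bid is more than $m$ times every other bid. We show ({\bf Theorem~\ref{thm:niche}}) that if an equilibrium of \level has welfare ratio above $2-\frac1{d+5}$, for an integer $d\ge3$, then there are $d+1$ bidders that share a common query and that each have a niche of margin $e^{(d+2)/4}$. So a bad market needs many niches, and their margins must be exponentially large.

Call an instance a \emph{$(d,\kappa)$-instance} if its value matrix is entrywise within a factor $\kappa$ of a matrix of rank at most $d$. Such an instance cannot have many niches of large margin. We deduce ({\bf Theorem~\ref{thm:rank}}) that on $(d,\kappa)$-instances \level has
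\[
\mathrm{PoA}\;\le\;2-\frac{1}{\max\{d,3\}+4\ln\kappa+5}.
\]
For example, the PoA is at most $1.875$ at rank three, with any number of bidders. If all values lie in $[1,\kappa]$, the PoA is at most $2-1/(4\ln\kappa+8)$, whatever the rank.

VCG gains much less from this structure. Take two bidders with values $(1,1/\kappa)$ and $(1/\kappa,1)$ on two queries, a variant of the example in~\cite{ABM19}. Let the second bidder bid its values, and let the first use a multiplier above $\kappa$. The first wins both queries and pays exactly its value, and the second can afford neither query. This equilibrium has ratio $2-\frac2{\kappa+1}$. Thus VCG has PoA 2 at rank two. On $(1,\kappa)$-instances its distance from 2 is $O(1/\kappa)$, against $\Omega(1/\log\kappa)$ for \level.

Both dependencies are necessary for anonymous truthful auctions. At rank $d\ge2$ no such auction has a guarantee below $2-1/d$ ({\bf Theorem~\ref{thm:lb-rank}}), so \level is optimal up to an additive $O(1/d^2)$. On $(1,\kappa)$-instances with $\kappa$ large, none has a guarantee below $2-11/\ln\kappa$ ({\bf Theorem~\ref{thm:lb-kappa}}). As in~\cite{Meh22}, the PoA guarantees are for exact equilibria, which always exist under \level, and the impossibility results use arbitrarily accurate approximate equilibria. Section~\ref{sec:lb-intuition} compares the two notions.

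\subsection{Related Work}

The model and the analysis of VCG are due to Aggarwal, Badanidiyuru and Mehta~\cite{ABM19}. The closest works are~\cite{Meh22} and that of Liaw, Mehta and Perlroth~\cite{LMP22}. The latter obtain a PoA of $1.8$ for two bidders with a randomized non-truthful auction. Under mild conditions on the auction, they also prove lower bounds of 2 for deterministic auctions and of $2-\frac{2}{k+2}$ for randomized auctions with $2k$ bidders. The survey~\cite{A+24} lists a PoA below 2 for each fixed number $n$ of bidders as an open problem. Theorem~\ref{thm:rank} gives such a bound in passing, since the rank is at most $n$, but our subject is guarantees that do not depend on $n$. Another way to get below 2 for all $n$ is to give the auction information about the values~\cite{DMMZ21}; \level receives none.

The ingredients of \level have precedents. Its first step is the sparsemax map~\cite{MA16} applied to half the logarithms of the bids. For two bidders this step is the allocation rule of the auction $\mathrm{rTruth}(e^2)$ of~\cite{LMP22}. Its second step sometimes withholds the slot from the highest bidder in order to raise the price, as in the inflated second-price auction of~\cite{FILS15}. Charging the optimum to welfare plus spend, and the Lagrangian view of a bidder's constraint, come from~\cite{ABM19}. Our lower bounds adapt the construction of~\cite{Meh22}. We are not aware of earlier PoA bounds for auto-bidding in terms of the rank of the values.

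\section{Preliminaries}

\subsection{Auto-bidding and approximate rank}

There are finitely many bidders $i$ and queries $j$. Query $j$ has one slot and a weight $\omega_j>0$, which is its volume or a click-through rate common to all bidders. Bidder $i$ has value $v_{ij}\ge0$ for it; we absorb the bidder's target into its values. The bidder chooses a multiplier $\mu_i\ge1$ and bids $b_{ij}=\mu_iv_{ij}$.

An auction maps the bids on one query to winning probabilities, or \emph{shares}, $x_i\ge 0$ with $\sum_ix_i\le1$, and to expected payments $p_i$. It is \emph{truthful} if $x_i$ is non-decreasing in $b_i$ and payments follow Myerson's formula~\cite{Mye81}:
\[
p_i=b_ix_i-u_i,\qquad\text{where } u_i=\int_0^{b_i}x_i(b',b_{-i})\,db'.
\]
In that case $b_ix'-p'\le u_i$ for the share $x'$ and payment $p'$ resulting from any other bid. The auction is \emph{anonymous} if permuting the bids permutes the outcome.\medskip

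{\bf Welfare and equilibrium.} Bidder $i$ obtains value $V_i=\sum_j\omega_jv_{ij}x_{ij}$ at cost $C_i=\sum_j\omega_jp_{ij}$. Its \emph{slack} is $S_i=V_i-C_i$. A profile of multipliers is \emph{feasible} if all slacks are non-negative. The liquid welfare is $\lw=\sum_iV_i$, and the optimum is $\opt=\sum_j\omega_j\max_iv_{ij}$.

The \emph{gain} of a bidder is the supremum of the increase in $V_i$ over changes of $\mu_i$ that keep $S_i\ge0$. A feasible profile is an \emph{$\epsilon$-equilibrium} if the gains of all bidders sum to at most $\epsilon\cdot\opt$, and an \emph{equilibrium} if all gains are zero. The PoA on a class of instances is the supremum of $\opt/\lw$ over their equilibria.

\begin{lemma}\label{lem:gain}
In a truthful auction, suppose $\mu_i>1$ (the profile need not be feasible). Any bids of bidder $i$ that satisfy its constraint give it value at most
\[
\frac{\sum_j\omega_ju_{ij}}{\mu_i-1}=V_i+\frac{S_i}{\mu_i-1}.
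\]
\end{lemma}
\begin{proof}
If the bids give value $V'$ at cost $C'\le V'$, then
$(\mu_i-1)V'\le\mu_iV'-C'\le\sum_j\omega_ju_{ij}=(\mu_i-1)V_i+S_i$.
\end{proof}

\begin{definition}
For an integer $d\ge1$ and a real $\kappa\ge1$, an instance is a \emph{$(d,\kappa)$-instance} if there is a matrix $M$ of rank at most $d$ with $M_{ij}\le v_{ij}\le\kappa M_{ij}$ for all $i,j$.
\end{definition}

\begin{definition}
In a profile of bids, bidder $i$ has a \emph{niche of margin $m$} if $b_{ij}>m\cdot\max_{k\ne i}b_{kj}$ for some query $j$.
\end{definition}

\subsection{Auction \level}

Write $\ln^+z=\max\{0,\ln z\}$.

\begin{definition}
Zero bids receive nothing, and a sole positive bid wins for free. With at least two positive bids, \level has two steps.
\begin{itemize}
\item Let the \emph{level} $\lambda$ be the smallest positive number for which the numbers
\[
y_i=\min\Big\{1,\ \tfrac12\ln^+(b_i/\lambda)\Big\}
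\]
sum to 1.
\item With $t_i=\ln^+\big(b_i/\max_{k\ne i}b_k\big)$, give bidder $i$ the share
\[
x_i=\min\Big\{y_i,\ 1-\frac1{4+4t_i}\Big\}.
\]
\end{itemize}
Payments follow Myerson's formula. Bidder $i$ is \emph{capped} if $x_i<y_i$.
\end{definition}

The sum $\sum_iy_i$ is continuous and non-increasing in $\lambda$. It is at least 2 for small $\lambda$ and 0 for large $\lambda$, so the level exists. By minimality, at least two bids are at least $\lambda$.

Raising $b_i$ weakly raises $\lambda$. This lowers the other $y_k$ and hence raises $y_i$, so \level is truthful. It is clearly anonymous. On the positive bids, $y$ is the Euclidean projection of $(\frac12\ln b_i)_i$ onto the simplex. Therefore shares and payments are continuous in the positive bids.

\begin{lemma}\label{lem:price}
Consider a query with at least two positive bids, and let $k+1$ be the number of bids that are at least $\lambda$. Consider a bidder with share $x>0$, and omit its index.
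\begin{enumerate}
\item[(a)] $p\le b/2$. If the bidder is not capped, then $b=\lambda e^{2x}$ and $u\ge\lambda x^2e^{4x/3}$.
\item[(b)] $p\ge\lambda\int_0^x\exp\big(2z-2(y-z)/k\big)\,dz$. If the bidder is not capped, then $p\ge\lambda\big(x+(1-\frac1k)x^2\big)$, and for $k=1$ also $p\ge\frac\lambda2\sinh 2x$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $x(b')$ be the share at bid $b'$, with the other bids fixed.

(a) Lowering the bid cannot raise the level, and the cap has slope at most $1/4$ as a function of $\ln b'$. Hence $x(b')\ge x-\frac12\ln(b/b')$ for $0<b'\le b$. It follows that $p=\int_0^b(x-x(b'))\,db'\le b/2$. If the bidder is not capped, then $x=y<1$, so $b=\lambda e^{2x}$ and
\[
u\ge\int_\lambda^b\tfrac12\ln(b'/\lambda)\,db'=\lambda\int_0^x2ze^{2z}\,dz\ge\lambda x^2e^{4x/3}.
\]
The last step is Jensen's inequality for the density $2z/x^2$ on $[0,x]$.

(b) We have $p=\int_0^x\tau(z)\,dz$, where $\tau(z)=\inf\{b':x(b')>z\}$. Fix $0\le z<x$ and put $s=(y-z)/k$. If $\lambda$ is replaced by $\lambda e^{-2s}$, the $y$-value of each of the $k$ other bidders bidding at least $\lambda$ rises by $s$. None is truncated at 1, because $1-y+s\le1$. So at this level the other bidders total at least $1-z$.

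A bid that wins more than $z$ must therefore produce a level above $\lambda e^{-2s}$, and it must be at least $e^{2z}$ times that level. Thus $\tau(z)\ge\lambda e^{2z-2s}$, which is the first claim. For $x=y$, the other two follow from $e^w\ge1+w$ and from evaluating the integral at $k=1$.
\end{proof}

\begin{lemma}\label{lem:cap}
A capped bidder is the unique highest bidder. Omitting its index and writing $\zeta=1-x=\frac1{4+4t}$, we have
\[
t^2>t+1,\qquad \zeta<\tfrac1{10},\qquad p\ge1.2\,\lambda,\qquad p\ge4\zeta^2b.
\]
\end{lemma}
\begin{proof}
Since $y>1-\zeta\ge3/4$, the bidder is the unique highest. The $y$-value of the second-highest bidder is less than $\zeta$ and at least $y-t/2$. Hence $t/2>1-2\zeta$, which rearranges to $t^2>t+1$. So $t>1.6$ and $\zeta<1/10$. By Lemma~\ref{lem:price}(b),
\[
p\ge\lambda\int_0^{0.9}e^{4z-2}\,dz=\lambda\,\frac{e^{1.6}-e^{-2}}4\ge1.2\,\lambda .
\]
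Let $r=be^{-t}$ be the second-highest bid. The cap is concave in $t$, with derivative $4\zeta^2$ at the current bid. So $x-x(b')\ge4\zeta^2\ln(b/b')$ for $b'\in[r,b]$. For $b'<r$ we have $x(b')\le1/2$, so $x-x(b')\ge\zeta=4\zeta^2(t+1)$. Integrating gives
$p\ge4\zeta^2\big(b-r(t+1)\big)+4\zeta^2r(t+1)=4\zeta^2b$.
\end{proof}

Call a bidder \emph{isolated} if no other bidder values any query that it values. Such a bidder wins all its queries for free.

\begin{lemma}\label{lem:eq}
Under \level every instance has an equilibrium. In every equilibrium, every non-isolated bidder has zero slack.
\end{lemma}
\begin{proof}
Let $i$ be non-isolated. On a query that it contests, its share is always below 1 and tends to 1 as $\mu_i\to\infty$. So there is a largest multiplier at which $V_i$ has its current value. Up to that multiplier its shares, and hence its payments, do not change. If $S_i>0$, then by continuity a slightly larger multiplier is feasible and gives more value. This proves the second claim.

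For existence, apply Brouwer's theorem to the map on $[1,\bar\mu]^n$ that replaces each $\mu_i$ by the point of $[1,\bar\mu]$ nearest to $\mu_i+S_i$. Since $S_i\ge0$ whenever $\mu_i=1$, a fixed point is feasible, and $S_i=0$ unless $\mu_i=\bar\mu$.

Let $v_0$ be the smallest positive value. If a non-isolated bidder has $\mu_i=\bar\mu$, then some query has highest bid $b\ge\bar\mu v_0$ and second-highest bid at least $v_0$. If nobody is capped there, the payments total at least $\lambda\ge b/e^2$, by Lemma~\ref{lem:price}. Otherwise they total at least $b/(2+2\ln(b/v_0))^2$, by Lemma~\ref{lem:cap}. For large $\bar\mu$ the total cost then exceeds $\opt$, contradicting feasibility.

So all non-isolated bidders have zero slack. Those with $\mu_i>1$ have zero gain by Lemma~\ref{lem:gain}. If $\mu_i=1$, zero slack means that every $u_{ij}$ is zero. By continuity the bidder wins nothing by bidding its values, and any positive share costs strictly more than it is worth. Its gain is zero as well.
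\end{proof}

\section{An improved price of anarchy for any number of bidders}

\subsection{Techniques and Intuition}

The analysis of VCG covers $\opt$ with one copy of the welfare and one copy of the total spend. We need to manage with slightly less than the total spend, and the two steps of \level provide the savings in different situations.

When shares are small, the first step makes the payments on a query total about $\lambda(1+\sum_ix_i^2)$, while the amount they need to cover is about $\lambda$. So we save a fraction of about $1/d$ if $d$ bidders hold most of the query. We save almost nothing if a crowd splits it, as in the instance of~\cite{Meh22}.

A crowd is harmful only if its members overpay, and they can overpay only by winning other queries cheaply. The second step makes this hard. Under VCG, a bidder that is a factor $m$ above the competition pays a $1/m$ fraction of its bid. Under \level it pays an $\Omega(1/\ln^2m)$ fraction. This lets us take a small part of the value of each bidder without a niche of large margin, and redistribute it to the queries where that bidder spends. The redistributed value makes up the deficit on crowded queries.

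\subsection{Bounding the PoA}

\begin{theorem}\label{thm:niche}
Let $d\ge3$ be an integer and let $D\ge d$ be real. Consider a feasible profile under \level. Suppose that on every query, at most $d$ of the bidders with positive share have a niche of margin $e^{(D+2)/4}$. Let $S$ be the total slack of the non-isolated bidders. Then for every $h>0$,
\begin{equation}\label{eq:robust}
\opt\le(1+h)\left[\Big(2-\frac1{D+5}\Big)\lw+\frac Sh\right].
\end{equation}
In particular, if the profile is an equilibrium, then $\opt\le\big(2-\frac1{D+5}\big)\lw$.
\end{theorem}

\begin{proof}
The last claim follows from \eqref{eq:robust} and Lemma~\ref{lem:eq} by letting $h\to0$. Isolated bidders contribute equally to $\opt$ and $\lw$, so we delete them and their queries. In this proof ``niche'' means a niche of margin $e^{(D+2)/4}$. Put
\[
\delta=\frac1{D+4}\le\frac17,\qquad c=\frac1{1+\delta}=1-\frac1{D+5}\ge\frac78,\qquad\sigma=2\delta-\delta^2 .
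\]
Let $\delta_i=0$ if bidder $i$ has a niche, and $\delta_i=\delta$ otherwise. Let $\rho_i=1-\delta_i$ and $\sigma_i=1-\rho_i^2\in\{0,\sigma\}$.\medskip

{\bf Reduction to one query.} Put $\nu_i=(1+h)\mu_i$, and define the credit of bidder $i$ on query $j$ as
\[
\credit_{ij}=\frac{\rho_i^2\,u_{ij}}{\nu_i-1}+\sigma_ip_{ij}.
\]
We have $\sum_j\omega_ju_{ij}=(\mu_i-1)V_i+S_i$, $\nu_i-1\ge\max\{\mu_i-1,h\}$ and $C_i\le V_i$. Hence
\begin{equation}\label{eq:credit}
\sum_j\omega_j\credit_{ij}\le V_i+S_i/h .
\end{equation}
Fix a query with a positive bid and omit its index. Let $o$ be a bidder with the highest value for it, and put $g=(\sqrt{b_o}-\rho_o\sqrt{u_o})^2$. Since $u_o\le b_o$, we have $\sqrt{b_o}=\sqrt g+\rho_o\sqrt{u_o}$. By the Cauchy--Schwarz inequality,
\[
\frac{v_o}{1+h}=\frac{b_o}{\nu_o}\le g+\frac{\rho_o^2\,u_o}{\nu_o-1}.
\]
We will prove that
\begin{equation}\label{eq:main}
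g\le\sum_i(c+\sigma_i)\,p_i .
\end{equation}
This gives $v_o/(1+h)\le c\sum_ip_i+\sum_i\credit_i$. Summing over queries with weights $\omega_j$, and using \eqref{eq:credit} and $\sum_iC_i\le\lw$, yields \eqref{eq:robust}.

If $o$ is the only positive bidder, then it has a niche and $u_o=b_o$, so $g=0$. Assume from now on that there are at least two positive bids.\medskip

{\bf An estimate when $o$ is not capped.} We claim that in this case
\begin{equation}\label{eq:g}
g\le\lambda(1+\delta^2x_o)+\sigma_op_o .
\end{equation}
If $x_o=0$, then $g=b_o\le\lambda$. Otherwise write $x=x_o$. On $[0,1]$ we have $e^x\le1+x+\frac12x^2+0.22x^3$ and $xe^{2x/3}\ge x+\frac23x^2+\frac29x^3$. By Lemma~\ref{lem:price}(a) and $\rho_o\ge6/7$,
\begin{align*}
\sqrt{g/\lambda}\le e^x-\rho_oxe^{2x/3}&\le1+\delta_ox-\tfrac1{14}x^2+0.03x^3\\
&\le1+\delta_ox-\tfrac12\delta_o^2x^2\le\sqrt{1+2\delta_ox}.
\end{align*}
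Now \eqref{eq:g} follows from $2\delta_o=\delta_o^2+\sigma_o$ and $p_o\ge\lambda x$.\medskip

{\bf Query partition.} Let $k$ be as in Lemma~\ref{lem:price}. We prove \eqref{eq:main} in four cases.

\begin{enumerate}
\item \emph{A bidder $i\ne o$ is capped.} By Lemma~\ref{lem:cap}, $cp_i\ge1.05\lambda\ge\lambda(1+\delta^2)$. Together with \eqref{eq:g}, this gives \eqref{eq:main}.

\item \emph{Bidder $o$ is capped.} Let $t$ and $\zeta$ be as in Lemma~\ref{lem:cap}, and put $z=\sqrt{p_o/b_o}$. By Lemmas~\ref{lem:price}(a) and~\ref{lem:cap}, $z\in[2\zeta,1/\sqrt2]$. Also $u_o/b_o=1-\zeta-z^2$. For $0<a\le1$, the inequality $g\le a^2p_o$ is equivalent to $(1-az)^2\le(1-\sigma_o)(1-\zeta-z^2)$. It is therefore implied by
\begin{equation}\label{eq:z}
2az-2z^2\ge\zeta+\sigma_o(1-\zeta).
\end{equation}
The left side is concave in $z$, so it is enough to check the endpoints.

If $o$ has a niche, take $a=0.9$, so that $a^2\le c$. The right side of \eqref{eq:z} is $\zeta<0.1$. At the endpoints the left side is $3.6\zeta-8\zeta^2\ge\zeta$ and $0.9\sqrt2-1>0.27$.

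If $o$ has no niche, take $a=1$, so that $a^2\le c+\sigma$. The smaller endpoint value is $4\zeta-8\zeta^2$, so we need $\sigma(1-\zeta)\le3\zeta-8\zeta^2$. Having no niche implies $t\le(D+2)/4$, and hence $\sigma\le2\delta\le\frac1{2t+1}$. Substituting $\zeta=\frac1{4+4t}$, it suffices that
\[
(t+1)(4t+3)\le(2t+1)(3t+1).
\]
This is the inequality $t^2\ge t+1$, which holds by Lemma~\ref{lem:cap}.

\item \emph{Nobody is capped and $k=1$.} The shares of the two highest bidders sum to 1. By Lemma~\ref{lem:price}(b) and convexity, $\sum_ip_i\ge\lambda\sinh1$. Since $\frac78\sinh1>1.028>1+\delta^2$, \eqref{eq:main} follows from \eqref{eq:g}.

\item \emph{Nobody is capped and $k\ge2$.} Again $\sum_ix_i=1$. Put $\theta=1-1/k$. Let $E$ be the set of bidders with positive share that either have a niche or equal $o$. Then $|E|\le\min\{k,d\}+1$. By \eqref{eq:g}, it suffices to show that
\[
\Phi:=c\sum_i\frac{p_i}\lambda+\sigma\sum_{i\notin E}\frac{p_i}\lambda-\delta^2\sum_{i\in E}x_i\ \ge\ 1 .
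\]
Use $p_i/\lambda\ge x_i+\theta x_i^2$ in $E$, $p_i/\lambda\ge x_i$ outside $E$, and $(1+\delta)\sigma=2\delta+\delta^2-\delta^3$. We get
\begin{align*}
(1+\delta)\Phi&\ge1+2\delta+\delta^2-\delta^3+\sum_{i\in E}\big(\theta x_i^2-2\delta(1+\delta)x_i\big)\\
&\ge1+\delta+\delta\Big[1+\delta-\delta^2-\frac{|E|}\theta\,\delta(1+\delta)^2\Big].
\end{align*}
It remains to show that the bracket is non-negative. First, $|E|/\theta\le\frac{d(d+1)}{d-1}$. This is immediate for $k\ge d$. For $k<d$ it holds because $\frac{k(k+1)}{k-1}$ is non-decreasing on the integers $k\ge2$.

Second, $\delta(1+\delta)^2/(1+\delta-\delta^2)$ is increasing in $\delta$, so we may take $\delta=1/(d+4)$. The required inequality becomes
\[
d(d+1)(d+5)^2\le(d-1)(d+4)(d^2+9d+19).
\]
The right side minus the left side is $d^3+7d^2-4d-76$. This equals 2 at $d=3$ and increases from there.\qedhere
\end{enumerate}
\end{proof}

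Taking $D=d$ gives the structure statement of the introduction. Bidders that share a query under \level bid within a factor $e^2$ of each other on it. So an equilibrium with ratio above $2-\frac1{d+5}$ contains $d+1$ bidders with comparable bids on a common query, each of which is exponentially far ahead on a query of its own. These play the role of the bidders $A_i$ in the instance of~\cite{Meh22}.

\subsection{Markets of approximately low rank}

\begin{theorem}\label{thm:rank}
On $(d,\kappa)$-instances, with any number of bidders and queries, the PoA of \level is at most $2-\frac1{D+5}$, where
\[
D=\max\{3,\ d,\ 4\ln(\kappa d)-2\}\ \le\ \max\{d,3\}+4\ln\kappa .
\]
Moreover, \eqref{eq:robust} holds with this $D$ for every feasible profile.
\end{theorem}
\begin{proof}
The bound on $D$ holds because $4\ln d-2\le d$. Since $e^{(D+2)/4}\ge\kappa d$, by Theorem~\ref{thm:niche} it suffices to show that at most $d$ bidders have a niche of margin $\kappa d$.

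Suppose that bidders $1,\dots,d+1$ do, on queries $j(1),\dots,j(d+1)$. The $(d+1)\times(d+1)$ matrix $N_{ki}=\mu_kM_{k,j(i)}$ has rank at most $d$. In column $i$,
\[
N_{ii}\ge\frac{b_{i,j(i)}}\kappa,\qquad 0\le N_{ki}\le b_{k,j(i)}<\frac{b_{i,j(i)}}{\kappa d}\quad(k\ne i).
\]
So each diagonal entry exceeds the sum of the absolute values of the other entries in its column. Such a matrix is nonsingular (the Levy--Desplanques theorem), a contradiction.
\end{proof}

Note that the guarantee at rank $d$ is unchanged by multiplicative errors as large as $e^{(d+2)/4}/d$.

\section{Impossibility results in terms of $d$ and $\kappa$}

\subsection{Intuition}\label{sec:lb-intuition}

Both constructions use bidders $A_i$ that earn slack on queries $P_i$ and spend it on a common query $Q$, where they crowd out a bidder $B$. At rank $d$ there is room for $d-1$ bidders $A_i$ with exclusive queries, which holds $B$ to a share of $1/d$.

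On a $(1,\kappa)$-instance there can be any number of them, but they face competition on the $P_i$. The auction can defend itself by charging more there. A truthful auction can do so only by holding back probability from lower bids, and it has just one unit of probability to spread over $\ln\kappa$ scales of bids. We find a scale at which the defense is weak.

The use of approximate equilibria does not account for these bounds. The profile in Theorem~\ref{thm:lb-rank} is an exact equilibrium for every auction that charges for contested shares, including VCG and \level. The profile in Theorem~\ref{thm:lb-kappa} has total slack at most $\epsilon\cdot\opt$. By \eqref{eq:robust} with $h=\sqrt\epsilon$, the guarantee of \level extends to such profiles up to an additive $O(\sqrt\epsilon)$.

\subsection{Proving the bound in $d$}

\begin{theorem}\label{thm:lb-rank}
For every anonymous truthful auction, every $d\ge2$ and every $\epsilon>0$, there is an instance of rank at most $d$ with $\opt>0$ and an $\epsilon$-equilibrium in which $\opt\ge(2-\frac1d-\epsilon)\lw$. The equilibrium is exact if the auction charges a positive price for every positive share whenever at least two bids are positive.
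\end{theorem}
\begin{proof}
The bidders are $A_1,\dots,A_{d-1}$ and $B$. Let $X(b)$ and $\Pi(b)$ be the share and payment of a sole positive bid $b$. If $X\equiv0$, an instance with one positive value has $\lw=0$ and we are done. Otherwise $X(b)$ has a positive limit as $b\to\infty$, and $\Pi(b)/b=X(b)-\frac1b\int_0^bX\to0$. Fix a small $\eta>0$, and then a large $\mu$.\medskip

{\bf The common query.} Query $Q$ has weight 1. Each $A_i$ has multiplier $\mu$ and value $1/\mu$ for $Q$, so it bids 1. Let $x\le1/d$, $p$ and $u=x-p$ be the outcome for $B$ if it also bids 1. We choose $B$'s value $v$ as follows, and write $y$ and $r$ for the resulting share and payment of each $A_i$.
\begin{itemize}
\item If $u>0$, let $v=p/x$ when $p>0$, and $v=\eta$ when $p=0$. Then $v<1$, and $B$ uses the multiplier $1/v$. By Lemma~\ref{lem:gain}, its gain is zero when $p>0$ and at most $\eta v/(1-\eta)$ when $p=0$. Here $B$'s share is $x_B\le1/d$, and $r=p\le v/d$.
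\item If $u=0$, let $v=1-\eta$, with multiplier 1. Lemma~\ref{lem:gain}, applied at the multiplier $1/v$, shows that $B$ cannot afford any positive share. Here $x_B=0$ and $r\le y\le1/(d-1)$.
\end{itemize}

{\bf The exclusive queries.} Suppose $r>0$, so that $r>y/\mu$. Choose $b$ with $X(b)>0$ and $\Pi(b)\le\eta\,bX(b)/\mu$. For each $i$, add a query $P_i$ valued only by $A_i$, at $b/\mu$. Choose its weight $\omega$ so that
\[
\omega\big(bX(b)/\mu-\Pi(b)\big)=r-y/\mu .
\]
Then $A_i$ has zero slack and hence zero gain. The value it obtains from $P_i$ is at most $r/(1-\eta)$.

If $r=0$, add no queries. The gains of the $A_i$ then total at most $(d-1)y/(\mu(\mu-1))$.

There are at most $d$ queries and $\opt\ge v$, so the profile is an $\epsilon$-equilibrium for suitable $\eta$ and $\mu$. Under the additional assumption, $u>0$ implies $p>0$, and $r=0$ implies $y=0$. All gains are then zero.\medskip

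{\bf Welfare.} Let $Z\le(d-1)r/(1-\eta)$ be the total value obtained from the $P_i$. Then
\[
\opt\ge v+Z,\qquad\lw\le vx_B+Z+1/\mu .
\]
The ratio of these bounds is decreasing in $Z$. As $\mu\to\infty$ and then $\eta\to0$, its lower limit is at least $2-1/d$ if $u>0$, and at least 2 if $u=0$.
\end{proof}

\subsection{Proving the bound in $\kappa$}

\begin{theorem}\label{thm:lb-kappa}
There is an absolute constant $\kappa_0$ such that the following holds. For every anonymous truthful auction, every $\kappa\ge\kappa_0$ and every $\epsilon>0$, there is a $(1,\kappa)$-instance with $\opt>0$ and an $\epsilon$-equilibrium, of total slack at most $\epsilon\cdot\opt$, in which $\opt\ge\big(2-\frac{11}{\ln\kappa}\big)\lw$.
\end{theorem}
\begin{proof}
Put $L=\ln\kappa$ and $\beta=1/(1+L^{-2})$. The bidders are $A_1,\dots,A_n$ and $B$, where $n$ is large in terms of $L$ and $\epsilon$. Bidder $B$ has value $\beta$ for every query and multiplier 1. On every query, at least $n-1$ of the $A_i$ will bid 1.\medskip

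{\bf Bidder $B$ is negligible.} If $B$ bid 1, anonymity would limit its share of each query to $1/n$. Let $W$ be the total weight of the queries. Lemma~\ref{lem:gain}, applied at the multiplier $1/\beta$, shows that $B$ can never obtain more than $L^2W/n$ within its constraint. Since $\opt\ge\beta W$, the value, the slack and the gain of $B$ are each at most $(2L^2/n)\,\opt$.\medskip

{\bf If ties are cheap.} Let $x(b)$, $p(b)$ and $u(b)$ be the outcome of a bid $b$ against $n-1$ bids of 1 and one bid of $\beta$. Note that $x(1)\le1/n$.

Suppose that $p(1)\le x(1)/5$. Use a single query of weight 1 on which every $A_i$ bids 1 and has value $\max\{p(1)/x(1),1/n\}\le1/5$, reading $0/0$ as 0. The slacks of the $A_i$ total at most $1/n$, and by Lemma~\ref{lem:gain} so do their gains. They obtain at most $1/5$ in total, while $\opt\ge\beta$. This proves the theorem in this case, so assume that $p(1)>x(1)/5$. In particular $x(1)>0$.\medskip

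{\bf Choosing a scale.} Put $G(t)=1-e^{-t}u(e^t)$ and $q(t)=e^{-t}p(e^t)$. The function $G$ is locally absolutely continuous, takes values in $[0,1]$, and satisfies $G'=-q$ almost everywhere. Also $1-x(e^t)=G(t)-q(t)$. We claim that some $t\in[\sqrt L,L]$ satisfies
\[
q(t)\le\tfrac1{100}\qquad\text{and}\qquad2.2\sqrt{q(t)}\le G(t)+5/L .
\]
Since $\int q\le1$, the first condition fails on a set of measure at most 100. Suppose that the second fails on the rest of the interval. There the non-decreasing function $1/(G+5/L)$ has derivative above $1/4.84$ almost everywhere. So it increases by at least $(L-\sqrt L-100)/4.84$, which exceeds $L/5$ for large $L$. But it takes values in $(0,L/5]$. This proves the claim.

Fix such a $t$. Write $b=e^t$, $x=x(b)$, $q=q(t)$ and
\[
\mu=1+\frac1{\max\{\sqrt q,\,L^{-2}\}}\in[11,\ L^2+1].
\]
Then $\mu q\le q+\sqrt q$ and $\frac1{\mu-1}\le\sqrt q+L^{-2}$. Since $2q\le0.2\sqrt q$, we get
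\begin{equation}\label{eq:scale}
1-x-\mu q-\frac1{\mu-1}\ \ge\ G(t)-2q-2\sqrt q-L^{-2}\ \ge\ -\frac5L-\frac1{L^2}.
\end{equation}
As $b\ge e^{\sqrt L}$, we also have $(\mu+2)/b\le L^{-2}$ for large $L$.\medskip

{\bf Constructing the instance.} Take queries $P_1,\dots,P_n$ of weight 1. On $P_i$, bidder $A_i$ bids $b$ and every other $A_k$ bids 1. The values of the $A_i$ are their bids divided by $\mu$. On the queries $P_k$ with $k\ne i$, the shares of $A_i$ total at most 1 by anonymity, and hence so do its payments. So each $A_i$ has the same slack
\[
s\ge\frac b\mu\Big(x-\mu q-\frac\mu b\Big).
\]
\begin{itemize}
\item If $s\le0$, then $x\le\mu q+\mu/b\le0.11+L^{-2}$. Keep the bids, and lower the common multiplier (raising the values accordingly) until the slack is zero. This happens at some $\mu'>1$, because at multiplier 1 the slack is at least $u(b)\ge(b-1)x(1)>0$.
\item If $s>0$, add a query $Q$ on which every $A_i$ has value $1/\mu$ and bids 1. Give it the weight $\omega=s/(p(1)-x(1)/\mu)$, which makes the slack of every $A_i$ zero. The denominator is positive because $\mu>5$, and it is at most $(1-1/\mu)/n$. Hence $\omega\ge ns\mu/(\mu-1)$.
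\end{itemize}
In both cases every $A_i$ has zero slack, and zero gain by Lemma~\ref{lem:gain}. The values of each bidder lie within a factor $b\le\kappa$ of one another, so this is a $(1,\kappa)$-instance.\medskip

{\bf Welfare.} Let $\lw_A$ be the total value obtained by the $A_i$. If $s\le0$, then $\opt\ge nb/\mu'$ and $\lw_A\le n(bx+1)/\mu'\le\opt/5$, which is more than we need.

If $s>0$, put $R=nb/\mu$. Then $\opt\ge R+\beta\omega$ and $\lw_A\le R(x+1/b)+\omega/\mu$. Therefore
\begin{align*}
R+\omega-2\lw_A&\ge R\Big(1-2x-\frac2b\Big)+ns\Big(1-\frac1{\mu-1}\Big)\\
&\ge R\Big(1-x-\mu q-\frac1{\mu-1}-\frac{\mu+2}b\Big)\ \ge\ -R\Big(\frac5L+\frac2{L^2}\Big).
\end{align*}
The second step uses the lower bound on $s$ and $x-\mu q-\mu/b\le1$, and the third uses \eqref{eq:scale}. Thus $2\lw_A\le(1+5/L+3/L^2)\,\opt$. Adding the value of $B$, we obtain $\opt\ge(2-11/L)\,\lw$ when $L$, and then $n$, are large enough.
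\end{proof}

\begin{thebibliography}{DMMZ21}

\bibitem[A$^+$24]{A+24}
Gagan Aggarwal, Ashwinkumar Badanidiyuru, Santiago~R. Balseiro, et al.
\newblock Auto-bidding and auctions in online advertising: A survey.
\newblock arXiv:2408.07685, 2024.

\bibitem[ABM19]{ABM19}
Gagan Aggarwal, Ashwinkumar Badanidiyuru, and Aranyak Mehta.
\newblock Autobidding with constraints.
\newblock In {\em Web and Internet Economics (WINE)}, pages 17--30, 2019.

\bibitem[BKK23]{BKK23}
Santiago~R. Balseiro, Christian Kroer, and Rachitesh Kumar.
\newblock Contextual standard auctions with budgets: Revenue equivalence and efficiency guarantees.
\newblock {\em Management Science}, 2023.

\bibitem[DMMZ21]{DMMZ21}
Yuan Deng, Jieming Mao, Vahab Mirrokni, and Song Zuo.
\newblock Towards efficient auctions in an auto-bidding world.
\newblock In {\em The Web Conference (WWW)}, pages 3965--3973, 2021.

\bibitem[FILS15]{FILS15}
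Hu~Fu, Nicole Immorlica, Brendan Lucier, and Philipp Strack.
\newblock Randomization beats second price as a prior-independent auction.
\newblock In {\em ACM Conference on Economics and Computation (EC)}, page 323, 2015.

\bibitem[KPSS22]{KPSS22}
Christian Kroer, Alexander Peysakhovich, Eric Sodomka, and Nicolas~E. Stier-Moses.
\newblock Computing large market equilibria using abstractions.
\newblock {\em Operations Research}, 2022.

\bibitem[LMP22]{LMP22}
Christopher Liaw, Aranyak Mehta, and Andres Perlroth.
\newblock Efficiency of non-truthful auctions under auto-bidding.
\newblock arXiv:2207.03630, 2022.

\bibitem[MA16]{MA16}
Andr\'e F.~T. Martins and Ram\'on~F. Astudillo.
\newblock From softmax to sparsemax: A sparse model of attention and multi-label classification.
\newblock In {\em International Conference on Machine Learning (ICML)}, 2016.

\bibitem[Meh22]{Meh22}
Aranyak Mehta.
\newblock Auction design in an auto-bidding setting: Randomization improves efficiency beyond {VCG}.
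\newblock arXiv:2204.10956, 2022.

\bibitem[Mye81]{Mye81}
Roger Myerson.
\newblock Optimal auction design.
\newblock {\em Mathematics of Operations Research}, 6(1):58--73, 1981.

\end{thebibliography}

\end{document}
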